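\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\zs}{z_{\mathrm{start}}}
\newcommand{\ze}{z_{\mathrm{exit}}}

\title{A Short Proof of Monotone Ascent for Decompression Schedules\thanks{The
results concern an idealised mathematical model and must not be used to plan a
dive.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
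We give a short, self-contained proof of Marsh's monotone rearrangement theorem
for first order tissue compartments. Suppose that an admissible depth path never
goes deeper than its start and that inspired inert pressure is a nondecreasing
function of depth. Then some admissible nonincreasing path has the same duration,
spends the same time in every depth range, and surfaces with no larger pressure in
any tissue. The proof writes the surfacing rules as one nonincreasing barrier and
compares tissues using the fact that a stopwatch cannot run ahead of elapsed time.
For the aggregate inert gas model with pointwise gas windows and no oxygen budget,
we also reprove gas envelope dominance and pure attainment, without relaxed
limits, and show that the minimum inert input is automatically nondecreasing in
depth. In that model, when risk is a nondecreasing function of the terminal tissue
state alone, taking the running minimum of depth gives monotone ascent even against
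paths that go deeper than their start.
\end{abstract}

\section{Introduction}

A diver returning to the surface chooses a depth path and a breathing gas along it.
In the dissolved gas models of Haldane, Workman and B\"uhlmann, each tissue relaxes
exponentially towards the inspired inert pressure, and the schedule is judged by the
resulting tissue pressures \cite{Boycott1908,Workman1965,Buehlmann1984}. Practical
schedules ascend monotonically. It is natural to ask when this follows from the
objective.

Marsh \cite{Marsh} answers this question within a broad optimal control study of
decompression. His monotone rearrangement theorem \cite[Theorem~4.4]{Marsh} shows
that, when the start is the deepest point and inert input is nondecreasing in depth,
sorting a path from deep to shallow keeps it admissible and raises no terminal
tissue pressure. This is the leading result of that paper's abstract, and we take it
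as the main theorem. The list of contributions there begins with a second structural
result, the gas envelope theorem with its attainment consequence
\cite[Theorem~3.10 and Lemma~3.17]{Marsh}, and we treat that as well.

Two observations shorten the main proof. First, the rules governing the approach to
the surface say exactly that the depth stays above one nonincreasing function of
time. Sorting, running minima and uniform limits all respect such a barrier. Second,
a stopwatch that runs only while the input exceeds a threshold never shows more than
the elapsed time, and for a nonincreasing input it shows exactly the elapsed time
until it stops. The tissue comparison is the integral of this statement.

\paragraph{Contributions.}
We prove the following.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item The monotone rearrangement theorem, with its original hypotheses and all its
conclusions (Theorem~\ref{thm:main}). The complete argument is
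Lemma~\ref{lem:barrier} and Section~\ref{sec:main}. It quotes no result about
rearrangements and uses no approximation.
\item Gas envelope dominance and attainment by pure gases in the unbudgeted aggregate
model (Theorem~\ref{thm:gas} and Corollary~\ref{cor:exist}). The minimum inert input
is always nondecreasing and lower semicontinuous, so Fatou's lemma replaces the Young
measure limit and subsequent purification used in \cite{Marsh}.
\item Monotone ascent for terminal risk in the same model, by a pointwise comparison
with no rearrangement (Theorem~\ref{thm:runmin}). This removes two hypotheses of
\cite[Corollary~4.5]{Marsh}: the bound on the depth of re-descents and the assumed
monotonicity of the minimum inert input.
\end{enumerate}

\subsection{Notation and units}

Depth is in metres, time in minutes and pressure in bar. We write $|E|$ for the
Lebesgue measure of a set of times, and $\{z\ge a\}$ for
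$\{t\in[0,T]:z(t)\ge a\}$. Vector inequalities are componentwise. Functions of depth
are taken to be Borel.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Unit & Meaning\\
\midrule
$z(t)$ & m & depth, zero at the surface\\
$\zs,\ \ze$ & m & initial depth; depth at which the final transit begins\\
$v$ & m/min & rate cap, written $\dot z_{\max}$ in \cite{Marsh}\\
$Q(z)$ & bar & ambient pressure less the water vapour offset\\
$u(t)$ & bar & inspired inert pressure\\
$P_i(t)$ & bar & inert pressure in compartment $i$\\
$k_i$ & min$^{-1}$ & rate constant of compartment $i$\\
\bottomrule
\end{tabular}
\end{center}

\section{Background and related work}

Optimisation of ascent profiles goes back at least to Lewis \cite{Lewis1983}, and
optimal control methods were developed by Gutvik, Johansen and Brubakk
\cite{Gutvik2011}. The model used here, and the statements that we reprove, are due
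to Marsh \cite{Marsh}. His proof of the rearrangement theorem bounds the occupation
measure of depth intervals from below and converts this into a rate bound, with atoms
becoming holds. It then computes the occupation measure of the exit layer, identifies
the new input as the decreasing rearrangement of the old one, and invokes the
Hardy--Littlewood inequality \cite{HLP1952}. The sorted path is determined by the
statement, so ours is the same path; the simplification lies in verifying its
properties. Fukui's recent endpoint theorems \cite{Fukui2026} address a different
question, namely when a ceiling can be checked at the two ends of an ascent segment.

The elementary devices below are classical. The distribution function formula for the
sorted path and integration over level sets are standard \cite{Kawohl1985,LiebLoss2001}.
So is the idea of preserving a Lipschitz bound by enlarging level sets; see
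\cite[Lemma~5.2]{DMR2025} for symmetric rearrangement. Lemma~\ref{lem:clock} is the
exponential weight case of the Hardy--Littlewood inequality. We prove it directly by
the substitution familiar from proofs of Steffensen's inequality
\cite{Steffensen1918}; see \cite{Rabier2012} for related weighted estimates. Running
minima and the direct method are common tools, and monotonicity of optimal
trajectories has a literature of its own \cite{CupiniMarcelli2011,JaakkolaWagener2025}.
Our contribution is the barrier formulation, the automatic monotonicity of the gas
envelope, and the short proofs that result.

\section{Model and well posedness}

\subsection{Assumptions and the surfacing barrier}

\begin{assumption}[Gases]\label{ass:gas}
Depth lies in $[0,Z_{\max}]$, and $Q(z)=P_{\mathrm{surf}}+\gamma z-w$ with $\gamma>0$
and $0<w<P_{\mathrm{surf}}$. Each gas $g$ in a finite set $\calG$ has an oxygen
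fraction $F_{O_2}(g)\in[0,1]$, inert fraction $F_I(g)=1-F_{O_2}(g)$ and narcotic
fraction $F_{\mathrm{nar}}(g)\ge0$. The feasible set $\calG(z)$ consists of the gases
with
\begin{equation}\label{eq:windows}
\underline p\le F_{O_2}(g)Q(z),\qquad
F_{O_2}(g)Q(z)\le\overline p,\qquad
F_{\mathrm{nar}}(g)Q(z)\le0.79\,Q(\overline{\mathrm{END}}).
\end{equation}
These are the oxygen window and the equivalent narcotic depth limit. Every
$\calG(z)$ is nonempty.
\end{assumption}

\begin{assumption}[Kinematics]\label{ass:kin}
Fix $v>0$ and $\zs,\ze\in(0,Z_{\max}]$. A path $z:[0,T]\to[0,Z_{\max}]$ is
\emph{admissible} if it is $v$-Lipschitz, starts at $\zs$, first reaches $0$ at time
$T$, and has $\dot z=-v$ almost everywhere on $\{0<z<\ze\}$. It is \emph{monotone} if
it is also nonincreasing.
\end{assumption}

Admissible paths form the bidirectional class of \cite{Marsh}, and monotone paths
form its base class. We omit the trivial case $\zs=0$, in which $T=0$.

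\begin{assumption}[Compartments]\label{ass:comp}
A pure gas control is a measurable choice $g(t)\in\calG(z(t))$, with input
$u(t)=F_I(g(t))Q(z(t))$. A relaxed control uses a measurable convex combination of the
feasible inputs. Given $P^0\in\R_+^n$ and $k_1,\dots,k_n>0$, the tissues solve
$\dot P_i=k_i(u-P_i)$ with $P(0)=P^0$, that is,
\begin{equation}\label{eq:tissue}
e^{k_it}P_i(t)=P_i^0+\int_0^t k_ie^{k_is}u(s)\,ds.
\end{equation}
\end{assumption}

\begin{assumption}[Risk]\label{ass:risk}
The risk is $R=\int_0^Tr(z(t),P(t))\,dt+\Psi(P(T))$, where $r$ and $\Psi$ are
nonnegative, continuous, and nondecreasing in $P$.
\end{assumption}

This includes the oversaturation penalty
$r(z,P)=\sum_i\phi_i\bigl((P_i-M_i(z))_+/M_i(z)\bigr)$ and the terminal functionals of
\cite{Marsh}. The scalarised problem $(\mathbf P_\lambda)$ minimises $T+\lambda R$ for
a given $\lambda>0$. The capped problem $(\mathbf P_{\mathrm{cap}})$ minimises $T$
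subject to $R\le\rho$. Neither has a cumulative oxygen budget.

\begin{lemma}[Surfacing barrier]\label{lem:barrier}
A $v$-Lipschitz path $z:[0,T]\to[0,Z_{\max}]$ with $z(0)=\zs$ and $z(T)=0$ is
admissible if and only if
\[
z(t)\ge\beta_T(t):=\min\{\ze,\ v(T-t)\}\qquad\text{for all }t\in[0,T].
\]
\end{lemma}

\begin{proof}
If an admissible path has $z(t)<\ze$, it decreases at rate $v$ from then until it
surfaces, so $z(t)=v(T-t)$. Hence $z\ge\beta_T$. Conversely, $z\ge\beta_T$ gives $z>0$
before $T$. On the relatively open set $\{z<\ze\}$ it gives $z(t)\ge v(T-t)$, and the
Lipschitz bound gives the reverse inequality, so $\dot z=-v$ there.
\end{proof}

The rest of this section is not needed for the main theorem.

\subsection{The gas envelope}

Write $\calG_{\min}(z)=\argmin_{g\in\calG(z)}F_I(g)$. Let $g_{\min}(z)$ be its first
element in a fixed ordering of $\calG$, and put $q_{\min}(z)=F_I(g_{\min}(z))Q(z)$.

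\begin{theorem}[Monotone gas envelope]\label{thm:gas}
Under Assumptions~\ref{ass:gas}--\ref{ass:risk}:
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item $[0,Z_{\max}]$ splits into at most $\#\calG$ intervals on which $\calG_{\min}$ is
constant. Thus $g_{\min}$ is Borel and switches at most $\#\calG-1$ times along a
monotone path.
\item $q_{\min}$ is nondecreasing and lower semicontinuous.
\item Along any admissible path, replacing a pure or relaxed gas control by
$g_{\min}(z(t))$ increases no tissue pressure at any time. It therefore increases
neither $R$ nor $T+\lambda R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\calA(z)\supseteq\calG(z)$ be the set of gases satisfying the last two
inequalities in \eqref{eq:windows}. A least inert gas of $\calA(z)$ has at least as much
oxygen as any member of the nonempty set $\calG(z)$, so it satisfies the first
inequality too. Hence
\[
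\calG_{\min}(z)=\argmin_{g\in\calA(z)}F_I(g).
\]
Each gas belongs to $\calA(z)$ for $z$ in a closed initial interval, possibly empty.
The nonempty sets $\calA(z)$ therefore shrink as $z$ grows, which gives (a). For the
same reason $\min_{\calA(z)}F_I$ is nondecreasing in $z$ and has closed sublevel sets.
Multiplying by $Q$ gives (b). Every control has $u(t)\ge q_{\min}(z(t))$, so (c) follows
from \eqref{eq:tissue}.
\end{proof}

\subsection{Well posedness}

\begin{corollary}[Pure attainment]\label{cor:exist}
Under Assumptions~\ref{ass:gas}--\ref{ass:risk}, in either the monotone or the
bidirectional class, $(\mathbf P_\lambda)$ has a minimiser, and so does
$(\mathbf P_{\mathrm{cap}})$ whenever it is feasible. The minimiser can be taken to use
$g_{\min}$, and it is optimal among relaxed controls as well.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gas}(c) we may use $g_{\min}$ throughout. The durations $T_\nu$ of a
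minimising sequence $z^\nu$ are bounded. Extend the paths by zero and use
Arzel\`a--Ascoli to pass to a subsequence with $T_\nu\to T$ and $z^\nu\to z$ uniformly.
The conditions of Lemma~\ref{lem:barrier} survive the limit, as does monotonicity, so
$z$ lies in the same class.

Lower semicontinuity of $q_{\min}$ and Fatou's lemma in \eqref{eq:tissue} give
$\min\{P^\nu(t_\nu),P(t)\}\to P(t)$ componentwise whenever $t_\nu\le T_\nu$ and
$t_\nu\to t$. Since $r$ and $\Psi$ are continuous and nondecreasing in $P$,
\[
r(z(t),P(t))\le\liminf_\nu r(z^\nu(t),P^\nu(t))\quad(t<T),\qquad
\Psi(P(T))\le\liminf_\nu\Psi(P^\nu(T_\nu)).
\]
Fatou's lemma now gives $R(z)\le\liminf_\nu R(z^\nu)$, which settles both problems.
\end{proof}

\section{Structural results}

\subsection{Monotone ascent with prescribed time at each depth}\label{sec:main}

The following bound depends on the input only through the time it spends above each
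level.

\begin{lemma}[Stopwatch inequality]\label{lem:clock}
For $k>0$ and bounded measurable $u:[0,T]\to\R_+$,
\[
\int_0^Tke^{kt}u(t)\,dt\ \ge\ \int_0^\infty\bigl(e^{k|\{u>\theta\}|}-1\bigr)\,d\theta,
\]
with equality if $u$ is nonincreasing.
\end{lemma}

\begin{proof}
Fix $\theta$ and let $m(t)=\int_0^t\mathbf 1_{\{u>\theta\}}$. Since $m(t)\le t$,
\[
\int_0^Tke^{kt}\,\mathbf 1_{\{u>\theta\}}(t)\,dt
\ \ge\ \int_0^Tke^{km(t)}m'(t)\,dt
\ =\ e^{k|\{u>\theta\}|}-1.
\]
If $u$ is nonincreasing, then $m(t)=t$ on $\{u>\theta\}$ and equality holds. Integrate
over $\theta\ge0$.
\end{proof}

\begin{theorem}[Monotone rearrangement; Marsh]\label{thm:main}
Under Assumptions~\ref{ass:gas}--\ref{ass:comp}, let gas be chosen by a fixed selector
$g_\star(z)\in\calG(z)$ whose input $q_\star(z)=F_I(g_\star(z))Q(z)$ is nondecreasing.
For every admissible path $z\le\zs$ on $[0,T]$ there is an admissible monotone path $y$
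on $[0,T]$ such that
\[
|\{y\in B\}|=|\{z\in B\}|\quad\text{for all Borel }B,\qquad\qquad P^y(T)\le P^z(T).
\]
Hence $\int_0^Tc(y,g_\star(y))\,dt=\int_0^Tc(z,g_\star(z))\,dt$ for every bounded Borel
running cost or exposure rate $c$. For every nondecreasing $\Psi$ and $\lambda>0$,
passing from $z$ to $y$ does not increase
\[
T+\int_0^Tc\,dt+\lambda\Psi(P(T)),
\]
and it preserves any cap on $\Psi(P(T))$.
\end{theorem}

\begin{proof}
For $a\in[0,\zs]$ let $L(a)=|\{z\ge a\}|$. This function is nonincreasing and left
continuous with $L(0)=T$, so we may define $y(t)=\max\{a\in[0,\zs]:L(a)\ge t\}$. Then
\begin{equation}\label{eq:inverse}
y(t)\ge a\iff L(a)\ge t.
\end{equation}
Thus $y$ is nonincreasing, $y(0)=\zs$, and $|\{y\ge a\}|=L(a)$. Both paths take values in
$[0,\zs]$, so their occupation measures agree.

\emph{Admissibility.} We check the conditions of Lemma~\ref{lem:barrier}. For $a>0$ we
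have $z<a$ near $T$, so $L(a)<T$; hence $y(T)=0$. On $[0,t]$ we have $z\ge\beta_T(t)$, so
\eqref{eq:inverse} gives $y(t)\ge\beta_T(t)$. It remains to show that
$y(t+h)\ge a-vh$ when $a=y(t)$ and $t<t+h\le T$, and we may assume $a\ge vh$. After its
last visit to depth $a$, the path $z$ needs at least $h$ more minutes to surface, and it
spends the first $h$ of them in $[a-vh,a)$. Therefore
\[
L(a-vh)\ge L(a)+h\ge t+h,
\]
and \eqref{eq:inverse} gives the required bound.

\emph{Tissues.} The inputs $q_\star(z(t))$ and $q_\star(y(t))$ spend equal times above
each level, so Lemma~\ref{lem:clock} gives them the same lower bound. The second input is
nonincreasing and attains it. By \eqref{eq:tissue}, $P_i^y(T)\le P_i^z(T)$ for every $i$.
The remaining claims follow from this inequality and the equality of occupation measures.
\end{proof}

\subsection{Monotone ascent for terminal risk}

If the time at each depth need not be preserved, sorting is unnecessary. The diver can
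wait at the shallowest depth reached so far.

\begin{theorem}[Running minimum]\label{thm:runmin}
Under Assumptions~\ref{ass:gas}--\ref{ass:risk}, let $z$ be any admissible path, possibly
going deeper than $\zs$, with any pure or relaxed gas control and tissue trajectory $P$.
Then $x(t)=\min_{s\le t}z(s)$ is an admissible monotone path with the same duration, and
with gas $g_{\min}$ it satisfies
\[
P^x(t)\le P(t)\qquad\text{for all }t\in[0,T].
\]
In particular, if $r\equiv0$, the bidirectional problem $(\mathbf P_\lambda)$ has a
monotone minimiser, and so does $(\mathbf P_{\mathrm{cap}})$ whenever it is feasible.
\end{theorem}

\begin{proof}
The path $x$ is nonincreasing and $v$-Lipschitz, with the same endpoints as $z$. Since
$\beta_T$ is nonincreasing, $x\ge\beta_T$, so $x$ is admissible by
Lemma~\ref{lem:barrier}. Theorem~\ref{thm:gas}(b) gives
$q_{\min}(x(t))\le q_{\min}(z(t))\le u(t)$, and \eqref{eq:tissue} orders the tissues. For
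the last claim, apply this to a minimiser from Corollary~\ref{cor:exist}.
\end{proof}

\begin{remark}[Scope of the two comparisons]
The running minimum changes the occupation measure, so it does not replace
Theorem~\ref{thm:main} for a general running cost $c$. Conversely, the hypothesis
$z\le\zs$ is necessary in Theorem~\ref{thm:main}, because a monotone path spends no time
deeper than its start. Neither comparison controls integrated oversaturation, since a
shallower depth has a lower ceiling. For that objective a re-descent can be strictly
better than every monotone path \cite[Proposition~4.6]{Marsh}.
\end{remark}

\section{Conclusion}

The monotone rearrangement theorem follows from a barrier, one estimate on level sets,
and the inequality $m(t)\le t$. In the unbudgeted aggregate model the least inert feasible
gas is determined by the upper limits alone. Its input is therefore nondecreasing and
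lower semicontinuous in depth, which gives pure attainment directly and, for terminal
risk, monotone ascent with no condition on the depth of re-descents.

These arguments use a single aggregate inert input and first order kinetics. We have not
revisited the results of \cite{Marsh} on oxygen prices, dwell sensitivities, hardness,
approximation schemes or uncertainty.

\end{document}
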